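# Label Propagation Determines What One Graph Reveals about Nonignorable Nonresponses

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance of labelling a node depends on its label, correcting a node classifier requires learning the labelling mechanism. Available guarantees rest on an instrument, an outcome model or independent replicates, whereas graph learning offers one graph with dependent labels. We determine how much this graph reveals about the mechanism when the joint law of the labels is left unrestricted. We construct an exactly valid test whose evidence against a false mechanism is bounded below by an explicit functional of Bayes-optimal label propagation. We then prove a converse for every graph, every label law containing some independent noise, and every nearby alternative: no valid procedure obtains more than a constant multiple of the same functional at a slightly larger label budget. Both bounds hold in finite samples without mixing conditions. When the dependence comes from a graph convolution of unobserved features on a regular graph, $n$ labels on $N$ nodes determine the classifier's bias to accuracy $N/(n\|C\|_F)$, up to a model complexity factor, where $C$ is the covariance of the convolved features. At fixed degree and depth, the threshold for de-biasing is $n\asymp\sqrt N$ up to the same factor.

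## 1 Introduction

Graph-based semi-supervised learning predicts the labels of many nodes from those of a few, for instance by label propagation [20] or graph convolutional networks (GCN) [7]. The labelled nodes are rarely a random sample. Zhou et al. [19] showed that label-dependent nonresponse can seriously bias these classifiers. Their graph-based joint model with nonignorable missingness (GNM) combines a neural outcome model with an exponential tilting model for the response. It treats the labels as independent given the features and the graph, and no rate is given for learning the mechanism. A basic question remains: when, and how accurately, can the labelling bias be learned from the graph itself?

For independent units, nonignorable mechanisms can be identified through a parametric outcome law [12] or a fully observed instrument [3, 17], and an efficiency theory is available [13]. In classification, the features act as instruments when they do not affect the response [10, 14]. The closest work is that of Li et al. [9], who let incomplete outcomes act as instruments for one another. They prove identification under a completeness condition, and asymptotic normality from independent replicates of a vector of fixed length. Srinivasan et al. [15] study identification with dependent units, and Bhattacharya and Chatterjee [1] treat a single array under a low-rank structure. These results do not quantify the information in one realization of an arbitrary label field.

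In this paper, we show that this information is governed by how well each label can be predicted from the other observed labels. Our contributions are as follows:

- We introduce the *propagation information* and prove that it bounds the attainable evidence from both sides, for each label law separately (Theorem 3.1). The mechanism may depend on the whole graph and on all features.

- For the binary tilting model, we reduce the information about the tilt to one scalar. It vanishes exactly when the labels are conditionally independent, as GNM assumes (Corollary 3.2).

- We turn any label propagation method into a confidence set with finite-sample coverage under every label law (Theorem 3.3).

- We evaluate the information for graph convolutional label fields and obtain the number of labels needed for de-biasing (Theorem 4.1).

The moment condition behind our test comes from [3, 9], and its betting form follows [5, 18]. The main new ingredient is the converse. Its proof moves the mechanism while deleting labels at random, in the spirit of the semigroup interpolations used for hypercontractivity and Harnack inequalities [4, 16].

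## 2 Model Description

Consider a graph on nodes $1,\dots,N$ with adjacency matrix $A$ and feature matrix $\mathbf x$. Both are fixed, and all probabilities are conditional on them. We use the following notation.

(i). The labels $y_1,\dots,y_N$ take values in a set of $K\ge2$ classes and have joint law $\mu$.

(ii). A *mechanism* is an array $\pi=(\pi_{ik})$ with entries in $(0,1)$. Given the labels, the indicators $r_i\sim\text{Bernoulli}(\pi_{iy_i})$ are independent, and $y_i$ is observed when $r_i=1$. We write $P_{\mu,\pi}$ for the law of the observed data and put $\varepsilon_i=\min_k\pi_{ik}$.

(iii). We realize $r_i=1(\tau_i\le1)$ with $\tau_i=U_i/\pi_{iy_i}$, where the $U_i$ are independent and uniform on $[0,1]$. The configuration $O_\lambda$ has $i$-th entry $y_i$ if $\tau_i\le\lambda$, and $\varnothing$ otherwise. Thus $O_1$ is the data, and $O_\lambda$ is the data at $\lambda$ times the label budget.

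(iv). *Bayes label propagation* is the vector $m_i(\lambda)$ with entries
$$m_{ik}(\lambda)=P(y_i=k\mid O_{\lambda,-i}),$$
where $O_{\lambda,-i}$ omits node $i$. We also put $J_i(\lambda)=1-\lambda\langle\pi_i,m_i(\lambda)\rangle=P(\tau_i>\lambda\mid O_{\lambda,-i})$.

Given $O_\lambda$, the times of its labelled nodes are independent and uniform on $[0,\lambda]$, whatever $(\mu,\pi)$ is. The analyst can therefore generate $(O_\lambda)_{\lambda\le1}$ from the data. Statistics may use such auxiliary randomization.

We use two conditions on the true pair $(\mu,\pi)$. The first is assumed throughout.

*(A1) $\pi_{ik}\le1/4$ for all $i,k$.*

*(A2) For some $\eta>0$, there is a random array $p=(p_{ik})$ with $p_{ik}\ge\eta$ such that, given $p$, the labels are independent and $P(y_i=k\mid p)=p_{ik}$.*

Condition (A1) says that labels are scarce, and it gives $J_i(\lambda)\ge1/2$ for $\lambda\le2$. Condition (A2) places no restriction on the dependence within $p$. GNM is the case of nonrandom $p$. The condition also covers neural networks with unobserved inputs and bounded logits, and any label field subject to independent uniform label noise. By Lemma S.3, it covers Ising and Potts models of bounded degree at every positive temperature.

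Our main example is the binary tilting model
$$\pi_{ik}=\frac{\exp(h_i+\phi k)}{1+\exp(h_i+\phi k)},\qquad k\in\{0,1\},\tag{1}$$
where $h_i$ is any function of $(i,A,\mathbf x)$. As in [6], Bayes' rule gives
$$\operatorname{logit}P(y_i=1\mid O_{1,-i},r_i=0)=\operatorname{logit}P(y_i=1\mid O_{1,-i},r_i=1)-\phi .$$
Hence $\phi$ is exactly the logit bias incurred when the ideal classifier for labelled nodes is applied to unlabelled ones.

## 3 Estimation

We first characterize the information about the mechanism and then give a procedure that extracts it.

### 3.1 Identifiability

For a competing mechanism $\pi'$, let
$$\delta_{ik}=\frac{\pi_{ik}}{\pi'_{ik}}-1,\qquad B_i=1+\|\delta_i\|_\infty,\qquad d_i=\delta_i/B_i .$$
The inverse-weighting residual $r_i/\pi'_{iy_i}-1$ has conditional mean $\langle m_i,\delta_i\rangle$ given the observations at the other nodes. A wrong mechanism can thus be detected when label propagation predicts its residuals.

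**Definition 3.1.** *The **propagation information** against $\pi'$ at budget $\lambda\le2$ is the random variable*
$$I(\lambda)=I(\lambda;\pi')=\int_0^\lambda\sum_{i:\tau_i>s}\frac{\varepsilon_i}{J_i(s)}\langle m_i(s),d_i\rangle^2\,ds .\tag{2}$$
*A nonnegative statistic $\mathcal E$ is an **e-value for $\pi'$** if $E_{\mu',\pi'}\mathcal E\le1$ for every label law $\mu'$.*

Rejecting $\pi'$ when $\mathcal E\ge1/\alpha$ is a test of level $\alpha$ under every label law. Every such test arises in this way, with $\mathcal E=1(\text{reject})/\alpha$. We call $\log\mathcal E$ the evidence against $\pi'$.

**Example 1.** Let the labels be independent with laws $p_i$, and suppose that $\langle p_i,\delta_i\rangle=0$ for all $i$. Then $I\equiv0$. Independent labels with laws $p'_{ik}=p_{ik}(1+\delta_{ik})$ produce the same observed law under $\pi'$. In model (1), such a $\pi'$ exists for every value of $\phi'$ (Section S.4). If the outcome logit and $h_i$ are affine in one binary feature, then so are their primed versions. The categorical part of [19, Theorem 3.1] therefore needs more than a nonconstant outcome network.

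The following is our main result. Unmarked expectations are under $(\mu,\pi)$.

**Theorem 3.1.** *Fix a graph, a label law $\mu$, and mechanisms $\pi,\pi'$.*

*(i) There is an e-value $\mathcal E$ for $\pi'$ such that*
$$E\big[\mathcal E^{-1}\exp\{I(1)/8\}\big]\le1.\tag{3}$$

*(ii) Assume (A2), let $0<\kappa\le1$, and suppose that $\max_i\|\delta_i\|_\infty\le\kappa\eta/100$. There is a label law $\mu'$, satisfying (A2) with $\eta/2$, such that every nonnegative statistic with $E_{\mu',\pi'}\mathcal E\le1$ obeys*
$$E\Big[\mathcal E^{1/4}\exp\Big\{-\frac{35}{\kappa^2\eta}I(1+\kappa)\Big\}\Big]\le1.\tag{4}$$
*In particular, (4) holds for every e-value for $\pi'$. Moreover,*
$$\frac18\,EI(1)\ \le\ \inf_{\mu'}\mathrm{KL}(P_{\mu,\pi}\|P_{\mu',\pi'})\ \le\ \frac{140}{\kappa^2\eta}\,EI(1+\kappa).\tag{5}$$
*The left inequality in (5) holds for all $\mu$ and $\pi'$.*

By Markov's inequality, the e-value in (i) has evidence at least $I(1)/8-x$ with probability at least $1-e^{-x}$. With the same probability, any given e-value has evidence at most $140I(1+\kappa)/(\kappa^2\eta)+4x$. These statements involve the realized information. They remain meaningful when it does not concentrate, as may happen under long-range dependence. The constants do not depend on $N$, on the graph, or on how small the response probabilities are.

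For model (1), the baseline $h$ can be profiled out. Define the *propagation gain*
$$\Gamma(\lambda)=\int_0^\lambda\sum_i\varepsilon_i\operatorname{Var}\{m_{i1}(s)\}\,ds .$$
The variance is the reduction in squared prediction error at node $i$ that the other observed labels provide beyond $(A,\mathbf x)$. Let $\mathcal K(t)$ be the infimum of $\mathrm{KL}(P_{\mu,\pi}\|P_{\mu',\pi'})$ over all $\mu'$ and all $\pi'$ of the form (1) with tilt $\phi+t$.

**Corollary 3.2.** *Under (1) and (A2), for $0<\kappa\le1$ and $|t|\le\kappa\eta/200$,*
$$\frac{t^2\,\Gamma(1)}{200}\le\mathcal K(t)\le\frac{150\,t^2\,\Gamma(1+\kappa)}{\kappa^2\eta}.\tag{6}$$
*For $t=\min\{\eta/200,\ (\eta/(1200\,\Gamma(2)))^{1/2}\}$, there is a pair $(\mu',\pi')$ with tilt $\phi+t$ such that every estimator of the tilt errs by at least $t/2$, with probability at least $3/8$, under one of the two pairs. Finally, $\Gamma(1)=0$ if and only if the labels are independent.*

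With an unrestricted baseline, the features alone thus say nothing about the bias, however well they predict the labels. All the information comes from the dependence that remains among the labels.

### 3.2 Estimation Approach

The function $m_i$ is unknown, so we replace it by a *predictor*. This is any rule that outputs probability vectors $\widehat m_i(s)$ from $A$, $\mathbf x$, the labels revealed before time $s$, and a pilot mechanism $\widetilde\pi$.

**Betting against a mechanism**

Compute $\widetilde\varepsilon_i,\widetilde B_i,\widetilde d_i$ from the pair $(\widetilde\pi,\pi')$, and put
$$b_i(s)=\frac{\widetilde\varepsilon_i\langle\widehat m_i(s),\widetilde d_i\rangle}{4\widetilde B_i},\qquad w_{ik}(s)=\frac1{\pi'_{ik}}-s .$$
For $s\le1$ we have $0<w_{ik}\le\widetilde B_i/\widetilde\varepsilon_i$, so $|b_iw_{ik}|\le1/4$. Define
$$\mathcal E(\pi';\widetilde\pi,\widehat m)=\prod_{i:\tau_i\le1}\{1+b_i(\tau_i)w_{iy_i}(\tau_i)\}\ \exp\Big\{-\int_0^1\sum_{i:\tau_i>s}b_i(s)\,ds\Big\}.\tag{7}$$

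**Confidence set**

Let $\Pi$ be a finite family of mechanisms, such as networks with quantized weights, and let $\mathcal L$ be a finite library of predictors. Let $\overline{\mathcal E}(\pi')$ be the average of (7) over $(\widetilde\pi,\widehat m)\in\Pi\times\mathcal L$, and set
$$\widehat{\mathcal C}=\{\pi'\in\Pi:\overline{\mathcal E}(\pi')<1/\alpha\},\qquad D=\log(|\Pi||\mathcal L|/\alpha).$$
The error of a predictor, run with pilot $\pi$, is measured by
$$R(\widehat m;\pi')=\int_0^1\sum_{i:\tau_i>s}\frac{\varepsilon_i}{J_i}\langle\widehat m_i-m_i,d_i\rangle^2\,ds .$$

**Theorem 3.3.** *(i) For every pilot and predictor, (7) is an e-value for $\pi'$. If $\widetilde\pi=\pi$, then*
$$E\big[\mathcal E^{-1}\exp\{(I(1)-R)/8\}\big]\le1.$$

*(ii) If $\pi\in\Pi$, then $P(\pi\in\widehat{\mathcal C})\ge1-\alpha$ for every $\mu$. With probability at least $1-\alpha$, every $\pi'\in\widehat{\mathcal C}$ satisfies*
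$$I(1;\pi')\le16D+\min_{\widehat m\in\mathcal L}R(\widehat m;\pi').$$

*(iii) If $\widehat m$ is Bayes label propagation for a working law $\widetilde\mu$ of full support, then*
$$E\sup_{\pi'}R(\widehat m;\pi')\le4\,\mathrm{KL}(P_{\mu,\pi}\|P_{\widetilde\mu,\pi}).$$

A poor predictor can enlarge the confidence set, but it cannot invalidate the coverage.

### 3.3 Algorithm

The procedure has four steps:

1. Give each labelled node an independent uniform time in $[0,1]$.

2. Reveal the labels in this order, and run each predictor on the labels revealed so far. A predictor may be held fixed between a few refitting times.

3. Evaluate (7) for each candidate, and average over pilots and predictors.

4. Return the candidates whose average is below $1/\alpha$. Their inverse probabilities can serve as weights in the training loss of [19].

The guarantees are statistical. We do not claim that the search over a large family $\Pi$ is computationally efficient.

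## 4 Label Complexity

We now evaluate the gain when the labels depend on unobserved features propagated over the graph. Consider model (1), and suppose that (A2) holds with
$$p_{i1}=\bar p_i+z_i,\qquad z=S\xi .\tag{8}$$
Here $\bar p$ is any function of $(A,\mathbf x)$, the entries of $\xi$ are independent uniform signs, and $S$ is a fixed matrix. Let $C=SS^T$, and let $C^\circ$ be $C$ with its diagonal set to zero. For $i\ne j$, $C_{ij}=\operatorname{Cov}(y_i,y_j)$.

**Theorem 4.1.** *Suppose that $\varepsilon\le\pi_{ik}\le M\varepsilon$ for all $i,k$ and that $\varepsilon\|C\|_{\rm op}\le1$. Put $F=\varepsilon^2\|C^\circ\|_F^2$.*

*(i) We have $F/16\le\Gamma(1)\le\Gamma(2)\le13M^2\eta^{-2}\varepsilon^2\|C\|_F^2$.*

*(ii) Let $\alpha<1/5$, and let $\Pi$ be any finite family of mechanisms of the form (1) that contains $\pi$. Suppose that $\mathcal L$ contains Bayes label propagation for a law $\widetilde\mu$ of full support with $\mathrm{KL}(P_{\mu,\pi}\|P_{\widetilde\mu,\pi})\le D$. If $F>(160/\alpha)^2D$, then with probability at least $1-5\alpha$ every member of $\widehat{\mathcal C}$ satisfies*
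$$|\phi'-\phi|\le\frac{160}{\alpha}\sqrt{D/F}.$$

Let $n=\varepsilon N$, which is the expected number of labels up to the factor $M$, and treat $\eta,M,\alpha$ as constants. Whenever $\|C\|_F\le2\|C^\circ\|_F$, Corollary 3.2 and part (i) give a lower bound of order
$$\min\Big\{1,\ \frac{N}{n\|C\|_F}\Big\}$$
on the error in the tilt. It applies to every family that contains $\pi$ and the alternative mechanism of Corollary 3.2. Part (ii) attains this order up to the factor $\sqrt D$.

**Example 2.** On a $q$-regular graph with $q\ge1$, let $T=(A+\mathrm{Id})/(q+1)$ be the GCN propagation matrix. Take $S=\beta T^L$ with $L\ge1$ and $\beta>0$. Then $\|C\|_{\rm op}\le1$ and $\|C\|_F\le2\|C^\circ\|_F$ (Section S.5). The accuracy is therefore
$$\frac{N}{n\beta^2\sqrt{\operatorname{tr}T^{4L}}}.$$
For fixed $q,L,\beta$, this is of order $\sqrt N/n$. Consistent de-biasing is impossible with $n=O(\sqrt N)$ labels and is possible once $n\gg\sqrt{DN}$. Since $\operatorname{tr}T^{4L}$ is nonincreasing in $L$, further smoothing at a fixed $\beta$ can only raise this threshold.

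The converse in Theorem 3.1 is local in $\delta$, uses the noise floor (A2), and allows the factor $1+\kappa$ in the budget. We have not determined whether the factor $\sqrt D$ can be removed. Continuous outcomes, and responses that depend on the labels of other nodes, are outside our model.

# Supplementary Material: Theorem Proofs

## S.1 Lemmas and proofs

We use two standard facts about counting processes with bounded intensities $\ell_{ik}$ and no common jumps [2]. First, for bounded predictable $f_{ik}>-1$,
$$E\Big[\prod_{i:\tau_i\le1}\{1+f_{iy_i}(\tau_i)\}\exp\Big\{-\int_0^1\sum_{i,k}f_{ik}\ell_{ik}\,ds\Big\}\Big]=1.\tag{9}$$
Second, the KL divergence between the path laws with intensities $\ell$ and $\widetilde\ell$ is $E\int\sum_{i,k}\{\ell\log(\ell/\widetilde\ell)-\ell+\widetilde\ell\}\,ds$.

**Lemma S.1.** *In the filtration of $(O_s)$, an unlabelled node $i$ is revealed with label $k$ at intensity $\ell_{ik}=\pi_{ik}m_{ik}/J_i$.*

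**Proof:** Given the labels, the hazard is $1(y_i=k)\pi_{ik}/(1-s\pi_{ik})$. Past reveal times carry no information on the labels beyond $O_s$. On $\{\tau_i>s\}$, Bayes' rule gives $P(y_i=k\mid O_s)=m_{ik}(1-s\pi_{ik})/J_i$. Averaging the hazard over this posterior proves the claim. ∎

**Lemma S.2.** *Let $\widetilde m$ be Bayes label propagation for $(\widetilde\mu,\pi)$, where $\widetilde\mu$ has full support. For $\lambda\le2$,*
$$E\int_0^\lambda\sum_{i:\tau_i>s}\frac{\varepsilon_i}{J_i}\|m_i-\widetilde m_i\|_1^2\,ds\le4\,\mathrm{KL}(P_{\mu,\lambda\pi}\|P_{\widetilde\mu,\lambda\pi}).$$

**Proof:** The reveal times have the same conditional law given $O_\lambda$ in both models. The divergence on the right therefore equals that of the path laws. Use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. At an unlabelled node, Lemma S.1 gives
$$\sum_k\Big(\sqrt{\ell_k}-\sqrt{\widetilde\ell_k}\Big)^2\ge\frac\varepsilon J\min_{c}\sum_k\big(\sqrt{m_k}-c\sqrt{\widetilde m_k}\big)^2=\frac\varepsilon J\Big\{1-\Big(\sum_k\sqrt{m_k\widetilde m_k}\Big)^2\Big\}.$$
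By Cauchy–Schwarz, the term in braces is at least $\|m-\widetilde m\|_1^2/4$. ∎

**Lemma S.3.** *Let $\mu$ be a Markov random field on a graph of maximum degree $q\ge1$, with $P(y_i=k\mid y_{-i})\ge\eta_0>0$. Then (A2) holds with $\eta=\eta_0/\{e^2Kq(q+2)\}$.*

**Proof:** Let $\mathsf A_i$ average a function uniformly over its $i$-th coordinate, and put $\gamma=K\eta$. Define
$$\mu_0=(1-\gamma)^{-N}\prod_i(\mathrm{Id}-\gamma\mathsf A_i)\mu .$$
This function sums to one. Since $\mathsf A_i^2=\mathsf A_i$, we have $\mu=\prod_i\{(1-\gamma)\mathrm{Id}+\gamma\mathsf A_i\}\mu_0$. If $\mu_0\ge0$, then $\mu$ arises by drawing from $\mu_0$ and resampling each label uniformly with probability $\gamma$. This gives (A2).

Fix $y$. For a set $U$ of nodes, let $w(U)=(-\gamma)^{|U|}(\prod_{i\in U}\mathsf A_i\mu)(y)/\mu(y)$. Changing one label at a time shows that $|w(U)|\le(\gamma/\eta_0)^{|U|}$. A positive Markov field factorizes over cliques [11], so $w$ is multiplicative over the connected components of $U$.

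The Kotecký–Preiss theorem [8] states that $\sum_Uw(U)\ne0$ provided that, for every connected $U$, the sum of $|w(U')|e^{|U'|}$ over connected $U'$ meeting or adjacent to $U$ is at most $|U|$. At most $(eq)^j$ connected sets of size $j$ contain a given node. The sum is therefore at most
$$(q+1)|U|\sum_{j\ge1}(q+2)^{-j}=|U|.$$
The same bound holds for all smaller $\gamma$. Continuity from $\gamma=0$ gives $\mu_0(y)>0$. ∎

## S.2 Proof of Theorem 3.1

**Part (i):** Apply Theorem 3.3(i), proved independently in Section S.3, with $\widetilde\pi=\pi$ and $\widehat m=m$.

**Part (ii):** Put $\Delta=\max_i\|\delta_i\|_\infty$ and $\Lambda=35/(\kappa^2\eta)$. Since $\eta\le1/2$, we have $\Delta\le1/200$. For each node, fix a class $*=*_i$ with $\pi_{i*}=\varepsilon_i$. We drop the subscript $i$ when the node is fixed.

*Step 1: the competing law.* For $t\in[0,1]$, define
$$a_k=\pi_kp_k,\qquad c_k=\frac{\varepsilon\delta_k}{\pi_k},\qquad g=\frac1{1+t\delta_*},\qquad a^t_k=a_k-tg\langle c,a\rangle1(k=*).$$
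We have $c_*=\delta_*$ and $\langle c,a\rangle=\varepsilon\langle p,\delta\rangle$. It follows that
$$\langle c,a^t\rangle=g\langle c,a\rangle,\qquad\frac{d}{dt}a_*^t=-g\langle c,a^t\rangle,\qquad g\le1.01,\qquad0.98\le a_k^t/a_k\le1.02.\tag{10}$$
Moreover, $a_k^1=\pi_k'p_k'$, where
$$p'_k=p_k(1+\delta_k)-\langle p,\delta\rangle1(k=*).$$
These numbers sum to one and are at least $\eta/2$. Let $\mu'$ be the law of labels drawn independently from the $p'_i$, given $p$.

For $\lambda\in[1,1+\kappa]$, set $t=(1+\kappa-\lambda)/\kappa$. Let $P_\lambda$ be the law of $O_\lambda$. Let $Q_\lambda$ be the law of a configuration whose entries are independent given $p$, equal to $k$ with probability $\lambda a^t_{ik}$ and to $\varnothing$ otherwise. Both laws are strictly positive, and
$$Q_1=P_{\mu',\pi'},\qquad Q_{1+\kappa}=P_{1+\kappa}.$$

Write $o^{ik}$ for the configuration $o$ with entry $i$ replaced by $k$. When $o_i=\varnothing$, put
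$$\rho_k=\frac{P_\lambda(o^{ik})}{P_\lambda(o)}=\frac{\lambda\pi_km_k}{J},\qquad\sigma_k=\frac{Q_\lambda(o^{ik})}{Q_\lambda(o)},\qquad\theta=\theta_i(o)=\frac{\lambda g\langle c,\sigma\rangle}{2\kappa\sigma_*}.$$
Let $\widetilde E$ average over $p$ given $o_{-i}$ in the model $Q_\lambda$. Then
$$\sigma_k=\frac{\lambda\widetilde Ea_k^t}{1-\lambda\sum_l\widetilde Ea_l^t},$$
and the denominator lies in $[0.49,1]$. Together with (10) and $\varepsilon\le\pi_k$, this yields
$$\sigma_*\ge0.98\lambda\varepsilon\eta,\qquad\sum_kc_k^2(\rho_k+\sigma_k)\le4.1\lambda\varepsilon\Delta^2,\qquad|\theta|\le\frac{g^2\Delta}{0.98\kappa\eta}\le\frac1{16}.\tag{11}$$

*Step 2: an interpolating functional.* Let $v_s(O_s)$ be the integrand of (2). For a nonnegative statistic with $E_{\mu',\pi'}\mathcal E\le1$, define
$$u_\lambda(o)=E\Big[\mathcal E^{1/4}\exp\Big\{-\Lambda\int_1^\lambda v_s(O_s)\,ds\Big\}\,\Big|\,O_\lambda=o\Big],$$
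$$\Phi(\lambda)=\sum_o\sqrt{P_\lambda(o)Q_\lambda(o)}\,u_\lambda(o)^2 .$$
Cauchy–Schwarz and Jensen's inequality give $\Phi(1)\le(\sum_oQ_1u_1^4)^{1/2}\le1$. At the other endpoint,
$$\Phi(1+\kappa)\ge\{Eu_{1+\kappa}(O_{1+\kappa})\}^2.$$
Since $\int_1^{1+\kappa}v_s\,ds\le I(1+\kappa)$, inequality (4) follows once we show that $\Phi'\le0$.

*Step 3: the derivative.* Let $|o|$ be the number of labelled entries. Differentiating the conditional product laws and using (10), we obtain
$$\lambda\partial_\lambda\log P_\lambda(o)=|o|-\sum_{i:o_i=\varnothing}\sum_k\rho_{ik},$$
$$\lambda\partial_\lambda\log Q_\lambda(o)=|o|-\sum_{i:o_i=\varnothing}\Big\{\sum_k\sigma_{ik}+2\theta_i(o)\sigma_{i*}\Big\}+2\sum_{i:o_i=*_i}\theta_i(o^{i\varnothing}).$$
The terms in $\theta$ come from the change in $t$. It transfers mass from $o$ to $o^{i*}$ at rate $(\lambda g/\kappa)\sum_kc_kQ_\lambda(o^{ik})$ per unit of $\log\lambda$.

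Read backwards in $\lambda$, the process $O_\lambda$ is Markov and deletes each label at rate $1/\lambda$. Conditioning on its first step gives
$$\lambda\partial_\lambda u_\lambda(o)=\sum_{i:o_i\ne\varnothing}\{u_\lambda(o^{i\varnothing})-u_\lambda(o)\}-\lambda\Lambda v_\lambda(o)u_\lambda(o).$$

For $o_i=\varnothing$, abbreviate
$$u=u_\lambda(o),\quad u_k=u_\lambda(o^{ik}),\quad\gamma_k=\sqrt{\rho_k\sigma_k},\quad H=\sum_k(\sqrt{\rho_k}-\sqrt{\sigma_k})^2 .$$
In $\lambda\Phi'$, reindex each term belonging to a labelled node by the configuration in which that node is unlabelled. This multiplies its weight $\sqrt{P_\lambda Q_\lambda}$ by $\gamma_k$. For each pair $(o,i)$, the terms containing neither $\theta$ nor $\Lambda$ add up to
$$\sum_k\Big\{\gamma_ku_k^2-\frac{\rho_k+\sigma_k}2u^2+2\gamma_ku_k(u-u_k)\Big\}=-\mathcal D,$$
where $\mathcal D=\sum_k\gamma_k(u_k-u)^2+Hu^2/2$. Hence
$$\lambda\Phi'=\sum_o\sqrt{P_\lambda(o)Q_\lambda(o)}\sum_{i:o_i=\varnothing}\Big\{-\mathcal D+\theta(\gamma_*u_*^2-\sigma_*u^2)-2\lambda\Lambda\frac\varepsilon J\langle m,d\rangle^2u^2\Big\}.\tag{12}$$

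*Step 4: each summand is nonpositive.* Put $X=\sqrt{\gamma_*}\,u_*$ and $Y=\sqrt{\sigma_*}\,u$. Since $\gamma_*$ lies between $\rho_*$ and $\sigma_*$,
$$(X-Y)^2\le2\gamma_*(u_*-u)^2+2Hu^2\le4\mathcal D .$$
Using $|\theta|\le1/16$, we get
$$\theta(X^2-Y^2)=\theta(X-Y)^2+2\theta Y(X-Y)\le\frac{(X-Y)^2}8+16\theta^2Y^2\le\frac{\mathcal D}2+16\theta^2\sigma_*u^2.\tag{13}$$
By (10), (11) and $\lambda\le2$,
$$16\theta^2\sigma_*\le\frac{17\langle c,\sigma\rangle^2}{\kappa^2\lambda\varepsilon\eta}\le\frac{34}{\kappa^2\lambda\varepsilon\eta}\big\{\langle c,\rho\rangle^2+\langle c,\sigma-\rho\rangle^2\big\}.$$
Here $\langle c,\rho\rangle=\lambda\varepsilon B\langle m,d\rangle/J$, with $34B^2\le35$ and $J\ge1/2$. Cauchy–Schwarz and (11) also give
$$\langle c,\sigma-\rho\rangle^2\le2H\sum_kc_k^2(\rho_k+\sigma_k)\le9\lambda\varepsilon\Delta^2H .$$
As $306\Delta^2/(\kappa^2\eta)\le1/4$, we conclude that
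$$16\theta^2\sigma_*u^2\le2\lambda\Lambda\frac\varepsilon J\langle m,d\rangle^2u^2+\frac{Hu^2}4 .$$
The last term is at most $\mathcal D/2$. With (13), this shows that every summand in (12) is nonpositive, which proves (4).

*Step 5: the divergence.* Apply Jensen's inequality to (4) with $\mathcal E=P_1/Q_1$. This gives the right side of (5) for the law $\mu'$ constructed above. For the left side, take $\mathcal E$ from part (i). For every $\mu'$, Jensen's inequality and the variational formula for KL give
$$EI(1)/8\le E\log\mathcal E\le\mathrm{KL}(P_{\mu,\pi}\|P_{\mu',\pi'})+\log E_{\mu',\pi'}\mathcal E .$$
The last term is nonpositive. ∎

## S.3 Proof of Theorem 3.3

**Part (i):** At an unlabelled node, Lemma S.1 gives
$$\sum_k\ell_kw_k=1+\frac{B\langle m,d\rangle}J,\qquad\sum_k\ell_kw_k^2\le\frac{B^2}{\varepsilon J}.\tag{14}$$
These relations do not need (A1) for $s\le1$. If the data come from $\pi'$ and any label law, the first sum equals one. Formula (9) with $f_{ik}=b_iw_{ik}$ then shows that (7) has mean one.

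Now let the data come from $(\mu,\pi)$, and let $\widetilde\pi=\pi$. Take $f_k=(1+bw_k)^{-1}-1\le-bw_k+2b^2w_k^2$. By (14) and the choice of $b$,
$$b+\sum_kf_k\ell_k\le-\frac{bB\langle m,d\rangle}J+\frac{2b^2B^2}{\varepsilon J}=-\frac\varepsilon{8J}\big\{\langle m,d\rangle^2-\langle\widehat m-m,d\rangle^2\big\}.$$
The random variable in (9) is therefore at least $\mathcal E^{-1}\exp\{(I(1)-R)/8\}$.

**Part (ii):** An average of e-values is an e-value, so coverage follows from Markov's inequality. By part (i) and a union bound, with probability at least $1-\alpha$,
$$\log\mathcal E(\pi';\pi,\widehat m)\ge\{I(1;\pi')-R(\widehat m;\pi')\}/8-D$$
for all $(\pi',\widehat m)\in\Pi\times\mathcal L$. If $\pi'\in\widehat{\mathcal C}$, the left side is less than $D$.

**Part (iii):** Use $\|d_i\|_\infty\le1$ and Lemma S.2. ∎

## S.4 Proof of Corollary 3.2

Write $h'_i=h_i+s_i$ and $\phi'=\phi+t$. Then
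$$\delta_{ik}=(1-\pi_{ik})(e^{-s_i-tk}-1).$$
Conditioning on $O_{s,-i}$ in (2) also gives
$$EI(\lambda)=\int_0^\lambda\sum_i\varepsilon_iE\langle m_i(s),d_i\rangle^2\,ds.\tag{15}$$

*Lower bound.* Let $t_0=\min(|t|,1)$. One of $|s_i|$ and $|s_i+t|$ is at least $t_0/2$. Hence $\|\delta_i\|_\infty\ge\frac34(1-e^{-t_0/2})\ge t_0/4$, and $\|d_i\|_\infty\ge t_0/5$. There is then a nonrandom $\nu_i\in[0,1]$ with
$$|\langle m_i,d_i\rangle|\ge\frac{t_0}5|m_{i1}-\nu_i|.\tag{16}$$
Indeed, if $d_{i0}d_{i1}<0$, take the root of $x\mapsto d_{i0}(1-x)+d_{i1}x$. Otherwise, take $\nu_i=0$ if $|d_{i1}|\ge|d_{i0}|$, and $\nu_i=1$ if not. Thus $EI(1)\ge t_0^2\Gamma(1)/25$, and (5) applies.

*Upper bound.* Let $\bar p_i=P(y_i=1)$. The quantity $(1-\bar p_i)\delta_{i0}+\bar p_i\delta_{i1}$ changes sign as $s_i$ moves from $0$ to $-t$. Choose $s_i$ to make it zero. Then $\delta_{i0}$ and $\delta_{i1}$ have opposite signs, and
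$$\|\delta_i\|_\infty\le|\delta_{i1}-\delta_{i0}|\le|t|e^{|t|},\qquad\langle m_i,\delta_i\rangle=(\delta_{i1}-\delta_{i0})(m_{i1}-\bar p_i).$$
For $|t|\le\kappa\eta/200$, Theorem 3.1(ii) applies, and (15) gives $EI(1+\kappa)\le1.01t^2\Gamma(1+\kappa)$. This proves (6).

With $\kappa=1$ and the stated $t$, the constructed alternative has divergence at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The two error probabilities of any estimator therefore sum to at least $3/4$.

Finally, if $\Gamma(1)=0$, then every $m_i(s)$ is constant for some $s>0$. On the event that all other nodes are labelled, $m_i(s)$ is the law of $y_i$ given $y_{-i}$. Each $y_i$ is thus independent of the rest. The reverse implication is immediate. ∎

## S.5 Proof of Theorem 4.1

**Part (i), upper bound:** Let $P_z$ be the law of $O_2$ given $z$, so that $P_0$ corresponds to independent labels with means $\bar p_i$. Lemma S.2 gives $\Gamma(2)\le\mathrm{KL}(E_zP_z\|P_0)$. A nodewise calculation yields
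$$\sum_o\frac{P_z(o)P_{z'}(o)}{P_0(o)}=\prod_i(1+W_iz_iz_i'),$$
where
$$W_i=\frac{2\pi_{i1}}{\bar p_i}+\frac{2\pi_{i0}}{1-\bar p_i}+\frac{4(\pi_{i1}-\pi_{i0})^2}{P_0(o_i=\varnothing)}\le\frac{5M\varepsilon}\eta .$$
Let $z'$ be an independent copy of $z$, and let $W=\operatorname{diag}(W_i)$. By Jensen's inequality and $\cosh x\le e^{x^2/2}$,
$$\mathrm{KL}(E_zP_z\|P_0)\le E_z\log E_{z'}e^{z^TWz'}\le\tfrac12\operatorname{tr}(WCWC)\le13M^2\eta^{-2}\varepsilon^2\|C\|_F^2 .$$

**Part (i), lower bound:** Put $X_i(s)=m_{i1}(s)-\bar p_i$, and define the random inner product
$$\langle f,f'\rangle_*=\varepsilon\int_{1/2}^1\sum_{i:\tau_i>s}\frac{f_if_i'}{J_i}\,ds .$$
Then $\Gamma(1)\ge E\|X\|_*^2$. Let
$$\zeta_i=\frac{y_i-\bar p_i}{\pi_{iy_i}}1(\tau_i\le\tfrac12),\qquad\chi_i=\frac{y_i-\bar p_i}{\pi_{iy_i}}1(\tfrac12<\tau_i\le1).$$
Given $z$, these pairs are independent across nodes. Each entry has mean $z_i/2$ and second moment at most $1/(2\varepsilon)$.

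Suppose that the vector $f$ is determined by time $1/2$. By Lemma S.1,
$$\varepsilon f^T\chi-\langle X,f\rangle_*\tag{17}$$
is the terminal value of a mean-zero martingale. Its jumps are bounded by $\|f\|_\infty$, and its predictable variation is at most $\|f\|_*^2\le\varepsilon\|f\|_2^2$.

Take $\omega=\varepsilon C^\circ\zeta$. Then
$$E\|\omega\|_*^2\le\varepsilon^3\|C^\circ\|_F^2\Big(\frac{\|C\|_{\rm op}}4+\frac1{2\varepsilon}\Big)\le F.$$
With $\widetilde\chi=\chi-z/2$ and $\widetilde\zeta=\zeta-z/2$,
$$\varepsilon\omega^T\chi=\tfrac14\varepsilon^2z^TC^\circ z+\tfrac12\varepsilon^2z^TC^\circ(\widetilde\chi+\widetilde\zeta)+\varepsilon^2\widetilde\chi^TC^\circ\widetilde\zeta .$$
The three terms are uncorrelated, and their sum has mean $F/4$. Their variances are bounded as follows:

- The first is at most $F/8$, because $\operatorname{Var}(\xi^TS^TC^\circ S\xi)\le2\|C\|_{\rm op}^2\|C^\circ\|_F^2$.
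- The second is at most $F/4$, because $E\{(\chi_i+\zeta_i)^2\mid z\}\le1/\varepsilon$.
- The third is at most $F/2$, because distinct unordered pairs of nodes contribute uncorrelated terms.

By (17), $\langle X,\omega\rangle_*$ has mean $F/4$ and variance at most $4F$. Cauchy–Schwarz now gives $E\|X\|_*^2\ge F/16$.

**Part (ii):** By Chebyshev's and Markov's inequalities, $\langle X,\omega\rangle_*\ge F/8$ and $\|\omega\|_*^2\le F/\alpha$ outside an event of probability at most $256/F+\alpha\le2\alpha$. In that case,
$$\|X\|_*^2\ge\alpha F/64.\tag{18}$$

We next show that no candidate baseline can cancel $X$. Fix a nonrandom $f\in[-1,1]^N$, and put $a=\varepsilon\|f\|_2^2$ and $\vartheta=1/16$. Then
$$Ee^{\vartheta(\langle X,f\rangle_*-\varepsilon f^T\chi)}\le e^{\vartheta^2a},\qquad Ee^{\vartheta\varepsilon f^T\chi}\le e^{\vartheta^2a},\qquad Ee^{-\vartheta\|f\|_*^2/2}\le e^{-\vartheta a/8}.$$
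The first bound follows from (9), (17) and $e^x\le1+x+x^2$ for $|x|\le1$. For the second, conditioning on $z$ and then averaging over $\xi$ gives the bound $\exp(\vartheta^2a/2+\vartheta^2\varepsilon^2f^TCf/8)$. For the third, use $\|f\|_*^2\ge(\varepsilon/2)\sum_if_i^21(\tau_i>1)$. Given the labels, these indicators are independent with means at least $3/4$.

Since $2\vartheta^2=\vartheta/8$, Hölder's inequality yields
$$E\exp\big\{(\langle X,f\rangle_*-\|f\|_*^2/2)/48\big\}\le1 .$$
For each $\pi'\in\Pi$, apply this to $f=\nu-\bar p$, with $\nu$ from (16). With probability at least $1-\alpha$, all these vectors satisfy $\|X-f\|_*^2\ge\|X\|_*^2-96D$. By (16), (18) and the assumption on $F$,
$$I(1;\pi')\ge\frac{\min\{|\phi'-\phi|^2,1\}}{25}\cdot\frac{\alpha F}{128}.$$

On the other hand, Theorem 3.3(ii), (iii) and Markov's inequality give
$$I(1;\pi')\le16D+4D/\alpha\le8D/\alpha$$
for all $\pi'\in\widehat{\mathcal C}$, with probability at least $1-2\alpha$. Combining the two bounds gives
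$$\min\{|\phi'-\phi|^2,1\}\le(160/\alpha)^2D/F<1$$
with probability at least $1-5\alpha$. ∎

**Example 2:** The bounds on $p$ force $\beta<1$, so $\|C\|_{\rm op}=\beta^2\le1$. Each column of $S$ has the form $f=Tg$ with $g\ge0$. Let $N[i]$ be the closed neighbourhood of node $i$. Dropping cross terms and applying Cauchy–Schwarz,
$$\sum_{j\ne i}f_j^2\ge\frac q{(q+1)^2}\sum_{l\in N[i]}g_l^2\ge\frac q{q+1}f_i^2 .$$
Hence $f_i^2\le\frac23\|f\|_2^2$. As $S$ is symmetric and nonnegative,
$$\|C^\circ\|_F^2\ge\sum_l\Big\{\Big(\sum_iS_{il}^2\Big)^2-\sum_iS_{il}^4\Big\}\ge\frac13\sum_lC_{ll}^2 .$$
This gives $\beta^4\operatorname{tr}T^{4L}=\|C\|_F^2\le4\|C^\circ\|_F^2$. ∎
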